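\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Av}{\mathcal{M}}

\title{A forward stable inverse scaling and squaring method of nearly cubic cost for logarithms and fractional powers of real matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the accuracy that can be guaranteed when the principal logarithm, or a power $A^\alpha$ with $|\alpha|<1$, of a real $n\times n$ matrix is computed with unit roundoff $u$. We give a variant of inverse scaling and squaring that never forms a square root. It takes $O(\log(1/u))$ QR factorizations and matrix products, hence $O(n^3\log(1/u))$ flops, and its parameters can be precomputed independently of $A$. We prove that its relative error is $O(n^4u\log(1/u))$ times one plus the condition number. The only assumption on $A$ is that no real perturbation of relative size $O(n^{5/2}u\log(1/u))$ puts an eigenvalue on the closed negative real axis. In contrast, methods that start from the Schur square root can lose a further power of $1/u$, and quadrature formulas for the logarithm can require a number of nodes proportional to $n$. When the dimension is unrestricted, the count $O(\log(1/u))$ is optimal among methods that evaluate a rational approximation of the logarithm by products and solves.
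\end{abstract}

\noindent\textbf{Keywords:} Matrix logarithm; fractional power; Gauss--Legendre rule; inverse scaling and squaring; forward stability.

\noindent\textbf{AMS classification:} 65F60; 65G50; 65D32; 41A20.

\section{Introduction}

This work concerns the computation of the matrix logarithm in floating-point arithmetic. Let $A\in\R^{n\times n}$ have no eigenvalues in $(-\infty,0]$. Then the equation $e^X=A$ has exactly one solution whose eigenvalues satisfy $|\operatorname{Im}z|<\pi$ \cite[Theorem~1.31]{FoM}. This is the principal logarithm $\log(A)$, and it defines the principal powers $A^\alpha=e^{\alpha\log(A)}$. For $f$ one of these functions, let $L_f(A)$ be the Fr\'echet derivative and put
\[
\kappa_f(A)=\|A\|\,\|L_f(A)\|,\qquad
\delta(A)=\min_{\tau\ge0}\frac{\sigma_{\min}(A+\tau I)}{\|A\|},
\]
where $\|\cdot\|$ is the $2$-norm, or the norm it induces on linear maps of real matrices. The relative condition number is $\kappa_f(A)/\|f(A)\|$, and $\delta(A)$ is the relative distance from $A$ to the real matrices with an eigenvalue in $(-\infty,0]$. Rounding the data and the result with unit roundoff $u$ can already cause an error of order $u(\kappa_f(A)+\|f(A)\|)$. We call a method \emph{forward stable} if its error exceeds this quantity by at most a polynomial in $n$ and $\log(1/u)$, whenever $\delta(A)/u$ is larger than such a polynomial.

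The standard approach is inverse scaling and squaring \cite{KL,DMP}, which uses
\[
\log(A)=2^s\log(A^{1/2^s})
\]
and replaces the last logarithm by a $k$-point Gauss--Legendre rule, that is, by a Pad\'e approximant. The square roots are obtained from the Schur form \cite{BH,AH} or by a Newton-type iteration \cite{CHKL}, and fractional powers are treated similarly \cite{HL}. Aceto and Durastante \cite{AD} showed that the scalar error of the rule behaves like $2\pi|(1-\sqrt x)/(1+\sqrt x)|^{2k+1}$, and used this estimate to select $s$ and $k$ from the field of values or from a pseudospectrum. Other quadrature formulas are studied in \cite{HHT,TSMZ,OS}. As for rounding errors, the evaluation of the Pad\'e approximant is analyzed in \cite{H01}, and the residual of the Schur square root is bounded in terms of $u\|A^{1/2}\|^2$ \cite[Section~6.2]{FoM}, which can be far larger than $u\|A\|$. Further results concern special classes, such as square roots of M-matrices \cite{BIMM}, or pay for nonnormality with additional digits \cite{Davies,BGKS}.

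For a general nonnormal matrix, this leaves two questions:
\begin{enumerate}
\item can $s$ and $k$ be fixed in advance without locating the field of values or a pseudospectrum?
\item can the whole computation be made forward stable while keeping an essentially cubic cost?
\end{enumerate}
We answer both in the affirmative for real matrices. Let $f$ be the logarithm or $x^\alpha$ with $0<|\alpha|<1$. Theorem~\ref{thm:main} gives an algorithm with $N=O(\log(1/u))$ steps of $O(n^3)$ flops each, whose parameters do not depend on $A$, and whose output $\widehat F$ satisfies
\begin{equation}\label{eq:intro}
\|\widehat F-f(A)\|\le Cn^4Nu\,\bigl(\kappa_f(A)+\|f(A)\|\bigr)
\quad\text{if}\quad\delta(A)\ge Cn^{5/2}Nu .
\end{equation}
Here $C$ is an absolute constant, no higher-order terms are neglected, and the scalar coefficients are assumed known to working precision. We know of no published method with such a guarantee at nearly cubic cost. We also prove that the two usual approaches do not provide it: the Schur square root is not accurate enough, and quadrature needs too many nodes.

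Our starting point is that inverse scaling and squaring can be written entirely in terms of weighted arithmetic and harmonic means. The calculus of these means and its interpretation by networks are classical \cite{AnD,KA}, and Fawzi, Saunderson and Parrilo \cite{FSP} used matrix means to obtain semidefinite representations of this approximation of the logarithm. We evaluate the means in the inverse-free arithmetic of Benner and Byers \cite{BB}, which goes back to \cite{Mal,BDG}. The new ingredient is the error analysis. We show that $N$ such steps implicitly solve, with a small residual, a linear system that encodes a positive quadrature rule with exponentially many nodes. For real $A$, the sensitivity of this system is controlled by $\kappa_f(A)$.

Section~\ref{sec2} collects the facts we need on integral representations and conditioning. In Section~\ref{sec3} we construct the scalar approximation and estimate its error. Section~\ref{sec4} passes to matrices and proves \eqref{eq:intro}. The comparison with other methods is in Section~\ref{sec5}, and Section~\ref{sec6} contains some final remarks. Each result is stated at the end of the argument that proves it.

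\section{Integral representations and conditioning}\label{sec2}

To treat all our functions together, put $\varphi_\alpha(x)=(x^\alpha-1)/\alpha$ and $\varphi_0(x)=\log x$. For $|\alpha|<1$ and $x\notin(-\infty,0]$, Euler's integral for the Gauss hypergeometric function \cite[Eq.~15.6.1]{DLMF} gives
\begin{equation}\label{eq:euler}
\varphi_\alpha(x)=(x-1)\,{}_2F_1(1,1-\alpha;2;1-x)=\int_0^1\frac{x-1}{1+t(x-1)}\dd\mu_\alpha(t),
\end{equation}
where $\mu_\alpha$ is the probability measure with density proportional to $t^{-\alpha}(1-t)^\alpha$. We write $f_\mu$ for the function defined by the same integral with an arbitrary probability measure $\mu$ on $[0,1]$. Setting
\[
B=A-I,\qquad\Psi(t)=(I+tB)^{-1},
\]
and differentiating under the integral, we have
\begin{equation}\label{eq:frechet}
f_\mu(A)=B\int\Psi\dd\mu,\qquad L_{f_\mu}(A)[E]=\int\Psi E\,\Psi\dd\mu .
\end{equation}

Rounding errors will turn out to be amplified by
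\[
\Gamma(\mu)=\max\left\{\Bigl\|\int\Psi^T\Psi\dd\mu\Bigr\|,\ \Bigl\|\int\Psi\Psi^T\dd\mu\Bigr\|\right\}.
\]
Let $L=L_{f_\mu}(A)$ and let $y,z$ be real unit vectors. The Cauchy--Schwarz inequality gives $|y^TL[E]z|\le\Gamma(\mu)\|E\|$. In the other direction, the choice $E=zy^T$ gives
\[
\int(y^T\Psi z)^2\dd\mu=y^TL[zy^T]z\le\|L\|.
\]
Since $\Psi$ is real, summing over $y$ in an orthonormal basis yields $\int\|\Psi z\|^2\dd\mu\le n\|L\|$. Summing over $z$ yields the same bound for $\Psi^Ty$. We have proved the following comparison.

\begin{proposition}\label{pro:cond}
If $A$ is real and has no eigenvalues in $(-\infty,0]$, then
\[
\|L_{f_\mu}(A)\|\le\Gamma(\mu)\le n\,\|L_{f_\mu}(A)\|.
\]
\end{proposition}

\begin{remark}
This is where it matters that $A$ is real. For the complex scalar $A=-1+\mathrm i\epsilon$, the derivative of the logarithm stays bounded as $\epsilon\to0$, whereas $\int_0^1|\Psi|^2\dd t\sim\pi/\epsilon$.
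\end{remark}

We will scale $A$ so that $1/4\le\|A\|\le1$. Under this normalization,
\begin{equation}\label{eq:norm}
\|B\|\le2,\quad\Gamma(\mu)\ge1,\quad\|f_\mu(A)\|\le2\Gamma(\mu),\quad
h:=\max_{0\le t\le1}\|\Psi(t)\|\le\frac{16}{\delta(A)} .
\end{equation}
The second inequality follows from $\|I+tB\|\le1$, and the third from $\|\int\Psi\dd\mu\|\le\Gamma(\mu)^{1/2}$. For the last one, use $\|tB\|\le1/2$ when $t\le1/4$, and $\Psi(t)=t^{-1}(A+(1/t-1)I)^{-1}$ otherwise.

\section{The approximation by means}\label{sec3}

\subsection{Shears and averages}

We build rational functions from $g(x)=x-1$ by two operations, the \emph{shear} and the \emph{average}:
\[
\Sh_\sigma g=\frac{g}{1+\sigma g}\quad(-1\le\sigma\le1),\qquad
\Av_\tau(g_1,g_2)=(1-\tau)g_1+\tau g_2\quad(0\le\tau\le1).
\]
A \emph{scheme} is a finite sequence of such operations, in which any result may be used many times. To each function in a scheme we attach a real symmetric matrix $S$ and a unit vector $v$ such that
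\begin{equation}\label{eq:real}
g(x)=(x-1)\,v^T\bigl(I+(x-1)S\bigr)^{-1}v .
\end{equation}
For $x-1$ we take the scalars $S=0$ and $v=1$, and then we follow the rules
\begin{equation}\label{eq:rules}
\Sh_\sigma:\ (S+\sigma vv^T,\ v),\qquad
\Av_\tau:\ \left(S_1\oplus S_2,\ \begin{bmatrix}\sqrt{1-\tau}\,v_1\\ \sqrt\tau\,v_2\end{bmatrix}\right).
\end{equation}
The first rule is the Sherman--Morrison formula. The order of $S$ may be exponential in the length of the scheme, but $S$ is needed only in the analysis.

\begin{definition}
A scheme is \emph{admissible} if all its matrices satisfy $0\preceq S\preceq I$ in the positive semidefinite order.
\end{definition}

In an admissible scheme, \eqref{eq:real} says that $g=f_\mu$, where $\mu$ is the spectral measure of $S$ with respect to $v$.

Forming $x^{1/2^s}-1$ by subtraction causes a well-known cancellation \cite{AH}. We avoid it by representing a function $X$ as a pair $(\lambda,g)$ with $X=1+\lambda g$ and $0\le\lambda\le1$; note that $\lambda=X'(1)$. We call the pair \emph{positive} if $g$ comes from an admissible scheme and $S+\lambda vv^T\preceq I$. The functions $1$ and $x$ are represented by the positive pairs $(0,x-1)$ and $(1,x-1)$.

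Let $X_1,X_2$ be given by positive pairs and let $0\le t\le1$. Assume that $\lambda=(1-t)\lambda_1+t\lambda_2>0$, and put $\tau=t\lambda_2/\lambda$. Since $X_i^{-1}=1-\lambda_i\Sh_{\lambda_i}g_i$, the weighted arithmetic and harmonic means are
\begin{align}
(1-t)X_1+tX_2&=1+\lambda\,\Av_\tau(g_1,g_2),\label{eq:am}\\
\bigl((1-t)X_1^{-1}+tX_2^{-1}\bigr)^{-1}&=1+\lambda\,\Sh_{-\lambda}\Av_\tau(\Sh_{\lambda_1}g_1,\Sh_{\lambda_2}g_2).\label{eq:hm}
\end{align}
Both have the same vector $v$, and $\sqrt\lambda\,v$ has the blocks $\sqrt{(1-t)\lambda_1}\,v_1$ and $\sqrt{t\lambda_2}\,v_2$. With $D=\lambda_1v_1v_1^T\oplus\lambda_2v_2v_2^T$, the Cauchy--Schwarz inequality and the positivity of the two pairs give
\[
\lambda vv^T\preceq D,\qquad(S_1\oplus S_2)+D\preceq I .
\]
The matrix attached to \eqref{eq:am} is $S=S_1\oplus S_2$, and the one attached to \eqref{eq:hm} is $S=(S_1\oplus S_2)+D-\lambda vv^T$. In both cases $S\succeq0$ and $S+\lambda vv^T\preceq I$. The intermediate matrices in \eqref{eq:hm} are the $S_i+\lambda_iv_iv_i^T$ and their direct sum, which also lie between $0$ and $I$. Hence the following holds.

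\begin{proposition}\label{pro:means}
The means \eqref{eq:am} and \eqref{eq:hm} of positive pairs are positive pairs.
\end{proposition}

\subsection{Inverse scaling and squaring as a scheme}\label{sec:scheme}

Let $u=2^{-\ell}$, and fix an integer $m$ with $8\le m\le\ell$. We use the parameters
\begin{equation}\label{eq:param}
\begin{gathered}
p=\bigl\lceil\sqrt{\ell/\log_2\ell}\,\bigr\rceil,\qquad s=\lceil\log_2(4m)\rceil+p,\qquad k=\lceil3\ell/p\rceil,\\
j_i=\lceil2^{-i}m+\log_2(10\ell)\rceil,\qquad i=0,\dots,s-1 .
\end{gathered}
\end{equation}
Observe that $s\le\ell$.

Suppose first that $0\le\alpha<1$. We keep an interval $[a,b)$ containing $\alpha$, and functions $U\approx x^a$ and $V\approx x^b$ given by positive pairs with $\lambda=a$ and $\lambda=b$. Initially $[a,b)=[0,1)$, $U=1$ and $V=x$. At stage $i=0,\dots,s-1$ we perform $j_i$ steps of the arithmetic--harmonic iteration
\begin{equation}\label{eq:ah}
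U_{j+1}=\frac{U_j+V_j}2,\qquad V_{j+1}=\frac{2U_jV_j}{U_j+V_j},\qquad(U_0,V_0)=(U,V),
\end{equation}
which is Newton's method for $\sqrt{UV}$. If $\alpha<(a+b)/2$, we replace $b$ by $(a+b)/2$ and $V$ by $U_{j_i}$. Otherwise we replace $a$ and $U$ in the same way.

After the last stage, $\alpha=a+2^{-s}\beta$ with $0\le\beta<1$. Let $t_\nu$ and $w_\nu$ be the nodes and weights of the $k$-point Gauss rule for $\mu_\beta$, and put
\[
R_k(y)=\sum_{\nu=1}^k\frac{w_\nu(y-1)}{1+t_\nu(y-1)},\qquad
H_\nu=\bigl(t_\nu U^{-1}+(1-t_\nu)V^{-1}\bigr)^{-1}.
\]
Our approximation of $x^\alpha$ is
\begin{equation}\label{eq:X}
X=U\bigl(1+\beta R_k(V/U)\bigr)=\Bigl(1-\sum_\nu\omega_\nu\Bigr)U+\sum_\nu\omega_\nu H_\nu,
\qquad\omega_\nu=\frac{\beta w_\nu}{1-t_\nu}.
\end{equation}
This is a convex combination. Indeed, a Gauss rule on $[0,1]$ never overestimates a moment, because all derivatives of a monomial are nonnegative there. For $\beta>0$ it follows that
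\[
\sum_\nu\omega_\nu\le\beta\int\frac{\mathrm d\mu_\beta(t)}{1-t}=-\beta\varphi_\beta(0)=1 .
\]
For $\alpha>0$, Proposition~\ref{pro:means} therefore represents $X$ by a positive pair $(\alpha,g_\alpha)$, and this defines $g_\alpha$. For negative exponents we set $g_{-\alpha}=\Sh_\alpha g_\alpha=(1-X^{-1})/\alpha$; this last shear is admissible because the pair is positive.

When $a=0$ we have $U=1$, and $g_\alpha=2^sR_k(V)$ is the convex combination, with weights $w_\nu$, of the functions $g$ that represent the $H_\nu$. We take this as the definition of $g_0$. Thus $g_0$ is the usual inverse scaling and squaring approximation, with Newton square roots and the Gauss--Legendre rule.

Each step of \eqref{eq:ah} takes five operations. For every $|\alpha|<1$, the function $g_\alpha$ is therefore produced by an admissible scheme of length at most
\begin{equation}\label{eq:N}
N:=5\sum_{i=0}^{s-1}j_i+5k+1=O\bigl(m+\sqrt{\ell\log\ell}\,\bigr)=O(\ell).
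\end{equation}

\subsection{Error analysis}

We need the error only on one level curve of the quantity that appears in the estimate of \cite{AD}, namely
\[
\mathcal C=\left\{x:\ \Bigl|\frac{1-\sqrt x}{1+\sqrt x}\Bigr|=e^{-r}\right\},\qquad r=2^{2-m}.
\]
Fix $x\in\mathcal C$ and put $\xi=\log x$. Since $|\sqrt x|^{\pm1}\le\coth(r/2)\le2^m$, we have
\[
|\tanh(\xi/4)|=e^{-r},\qquad|\operatorname{Re}\xi|\le2m\log2,\qquad|\operatorname{Im}\xi|<\pi .
\]
We claim that after $i$ stages
\begin{equation}\label{eq:ind}
U=e^{a\xi+\epsilon_U},\qquad V=e^{b\xi+\epsilon_V},\qquad|\epsilon_U|,|\epsilon_V|\le3i\,e^{-5\ell},
\end{equation}
with $\epsilon_U=0$ as long as $a=0$. This is clear for $i=0$. Assume it for some $i<s$, and put
\[
\vartheta=2^{-i}\xi+\epsilon_V-\epsilon_U,\qquad G=Ue^{\vartheta/2}.
\]
Then $G^2=UV=U_jV_j$ for all $j$, and \eqref{eq:ah} gives
\[
\frac{U_j-G}{U_j+G}=\bigl(-\tanh(\vartheta/4)\bigr)^{2^j}.
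\]
Moreover,
\[
|\tanh(\vartheta/4)|^2=\frac{1-\rho}{1+\rho},\qquad
\rho=\frac{\cos(\operatorname{Im}\vartheta/2)}{\cosh(\operatorname{Re}\vartheta/2)} .
\]
We have $|\epsilon_V-\epsilon_U|\le6\ell e^{-5\ell}\le2^{-\ell}<0.1$. For $i\ge1$ it follows that
\[
\rho\ge\cos(\pi/4+0.05)\,e^{-0.05}\,2^{-m/2^i}\ge\tfrac12\,2^{-m/2^i},
\]
and hence $|\tanh(\vartheta/4)|\le\exp(-\frac12\,2^{-m/2^i})$. For $i=0$ the last inequality holds by the definition of $\mathcal C$. By the choice of $j_i$, we obtain $U_{j_i}=G(1+\gamma)/(1-\gamma)$ with $|\gamma|\le e^{-5\ell}$. Since $|\log((1+\gamma)/(1-\gamma))|\le3|\gamma|$, this proves \eqref{eq:ind} for $i+1$.

After the last stage, $y=V/U=e^\vartheta$ satisfies
\[
|\vartheta|\le2^{-s}(2m\log2+\pi+1)\le2m\,2^{-s}\le2^{-p-1},\qquad|y-1|\le2^{-p}\le\tfrac12 .
\]
The moments of $\mu_\beta$ and of its Gauss rule lie in $[0,1]$ and agree up to order $2k-1$. Expanding \eqref{eq:euler} in a geometric series, we find that $\theta=R_k(y)-\varphi_\beta(y)$ satisfies
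\[
|\theta|\le\sum_{j\ge2k}|y-1|^{j+1}\le4^{-pk}\le2^{-6\ell}.
\]
Now let $\alpha>0$. By \eqref{eq:X},
\[
X/x^\alpha=e^{\epsilon}\bigl(1+\beta\theta e^{-\beta\vartheta}\bigr),\qquad\epsilon=(1-\beta)\epsilon_U+\beta\epsilon_V .
\]
We always have $\beta\le2^s\alpha$, and either $\epsilon_U=0$ or $2^s\alpha\ge1$. Hence $|\epsilon|\le2^s\alpha\cdot3se^{-5\ell}$, and
\[
|X/x^\alpha-1|\le2|\epsilon|+2\beta|\theta|\le\alpha\,2^s\bigl(6se^{-5\ell}+2^{1-6\ell}\bigr)\le\alpha\,2^{-4\ell-1}.
\]
As $|x|^{\pm\alpha}\le4^m\le4^\ell$, both
\[
g_\alpha-\varphi_\alpha=\frac{X-x^\alpha}\alpha\qquad\text{and}\qquad
g_{-\alpha}-\varphi_{-\alpha}=\frac{x^{-\alpha}-X^{-1}}\alpha
\]
have modulus at most $2^{-2\ell}$. The case of the logarithm follows on letting $\alpha\to0$, because the Gauss rule depends continuously on $\beta$. We collect what has been shown.

\begin{proposition}\label{pro:scalar}
Let $|\alpha|<1$ and $8\le m\le\ell$. The function $g_\alpha$ is produced by an admissible scheme of length at most $N$, and
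\[
\max_{x\in\mathcal C}|g_\alpha(x)-\varphi_\alpha(x)|\le u^2 .
\]
\end{proposition}

\section{Using the approximation for matrices}\label{sec4}

Until Section~\ref{sec:full} we assume that $1/4\le\|A\|\le1$. We first transfer Proposition~\ref{pro:scalar} to $A$ in exact arithmetic. Suppose that $2^m\ge256/\delta(A)$, so that $h\le2^{m-4}$ by \eqref{eq:norm}.

If $c=(\sqrt x-1)/(\sqrt x+1)$, then $\zeta=1/(1-x)$ equals $\frac12-\frac14(c+c^{-1})$. The map $x\mapsto\zeta$ therefore sends $\mathcal C$ to an ellipse with foci $0$ and $1$ and length less than $2\pi$. Every point $\zeta$ on or inside this ellipse lies within distance $\frac12\sinh r\le r$ of some $t\in[0,1]$. Since $\|(\zeta-t)B\Psi(t)\|\le2rh\le1/2$, the function $\Psi$ is analytic there, and
\[
\|\Psi(\zeta)\|\le2h\le\frac1{8u}.
\]
Let $\mu$ be the measure with $g_\alpha=f_\mu$. We have $\int(\zeta-t)^{-1}\dd\mu(t)=-f_\mu(x)$, and likewise for $\mu_\alpha$. For any matrix function $F$ analytic on and inside the ellipse, Cauchy's formula and Proposition~\ref{pro:scalar} then give
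\[
\Bigl\|\int F\dd\mu-\int F\dd\mu_\alpha\Bigr\|
=\frac1{2\pi}\Bigl\|\oint F(\zeta)\,(g_\alpha-\varphi_\alpha)(1-1/\zeta)\dd\zeta\Bigr\|\le u^2\max\|F\|.
\]
Taking $F=B\Psi$, $\Psi^T\Psi$ and $\Psi\Psi^T$, and recalling that $\Gamma(\mu_\alpha)\ge1$, we obtain the next result.

\begin{proposition}\label{pro:trunc}
Let $1/4\le\|A\|\le1$ and $\log_2(256/\delta(A))\le m\le\ell$, and write $g_\alpha=f_\mu$. Then
\[
\|g_\alpha(A)-\varphi_\alpha(A)\|\le u,\qquad\Gamma(\mu)\le2\Gamma(\mu_\alpha).
\]
\end{proposition}

\subsection{Inverse-free evaluation}\label{sec:eval}

We never form the intermediate matrices $g(A)$. As in \cite{BB}, each of them is stored as a pair $(P,Q)$ of $n\times n$ matrices that stands for $QP^{-1}$. The initial pair is $(I,B)$, and the two operations are carried out as follows.
\begin{itemize}
\item The shear $\Sh_\sigma$ replaces $(P,Q)$ by $(P+\sigma Q,Q)$.
\item For the average $\Av_\tau$, put $c_1=\sqrt{1-\tau}$ and $c_2=\sqrt\tau$. Compute the Householder QR factorization of the $2n\times n$ matrix $[\,c_2P_1,\ -c_1P_2\,]^T$. Let $Z$ consist of the last $n$ columns of the orthogonal factor, and let $Z_1,Z_2$ be its upper and lower halves. The new pair is
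\begin{equation}\label{eq:pair}
P=c_1P_1Z_1+c_2P_2Z_2,\qquad Q=c_1Q_1Z_1+c_2Q_2Z_2 .
\end{equation}
\end{itemize}
In exact arithmetic $c_2P_1Z_1=c_1P_2Z_2$. Hence $P_iZ_i=c_iP$, and \eqref{eq:pair} does represent the average. Only at the very end do we solve $\Phi P=Q$ for $\Phi$, using the Householder QR factorization of $P^T$.

\subsection{Rounding errors}

We use the standard model of floating-point arithmetic, without overflow or underflow, and assume that scalar coefficients are stored with relative error at most $u$. Put $\varepsilon=n^{5/2}u$. In this section the constants in $O(\cdot)$ are absolute. We need the following known facts for matrices of dimensions at most $2n$, valid when $\varepsilon$ is below an absolute constant \cite[Section~3.5, Theorems~19.4 and~19.5, Eq.~(19.13)]{ASNA}.
\begin{enumerate}
\item[(R1)] A computed product $K_1K_2$ has error $O(\varepsilon)\|K_1\|\|K_2\|$.
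\item[(R2)] The computed Householder triangular factor of a matrix $K$, of any rank, is the exact factor of some $K+\Delta K$ with $\|\Delta K\|=O(\varepsilon)\|K\|$. The computed orthogonal factor is within $O(\varepsilon)$ of the corresponding exactly orthogonal one.
\item[(R3)] The solution of $Kz=d$ computed from this factorization solves exactly a system whose matrix and right-hand side have relative perturbations $O(\varepsilon)$ in norm.
\end{enumerate}

We do not estimate the errors in the intermediate quotients $QP^{-1}$. Instead we follow a residual, which is not amplified by either operation.

\begin{definition}
Let $(S,v)$ be attached to a function of an admissible scheme. A pair $(P,Q)$ has \emph{defect at most $\eta$} if there are real matrices $Y$, $Y'$ and $W$, each with $n$ columns, such that $Y^TY=I$ and
\begin{gather}
Y'+(S\otimes I)W=v\otimes P,\qquad(v^T\otimes I)W=Q,\label{eq:def1}\\
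\|Y'-Y\|\le\eta,\qquad\|W-(I\otimes B)Y\|\le\eta .\label{eq:def2}
\end{gather}
\end{definition}

The pair $(I,B)$ has defect zero. If $\eta\le1$, then $\|Y'\|\le2$ and $\|W\|\le3$, so that $\|P\|\le5$ and $\|Q\|\le3$. As long as the defects do not exceed $1$, all the errors in (R1)--(R3) are therefore $O(\varepsilon)$ in absolute terms. There are three effects to examine.

\emph{Perturbation.} Suppose that $(P,Q)$ is changed by $(\Delta P,\Delta Q)$. We restore \eqref{eq:def1} by adding $v\otimes\Delta Q$ to $W$ and $v\otimes\Delta P-(Sv)\otimes\Delta Q$ to $Y'$. Since $\|S\|\le1$, the defect grows by at most $\|\Delta P\|+\|\Delta Q\|$.

\emph{Shear.} From \eqref{eq:def1} we get
\[
Y'+\bigl((S+\sigma vv^T)\otimes I\bigr)W=v\otimes(P+\sigma Q).
\]
An exact shear thus preserves the defect, and a computed one adds $O(\varepsilon)$ to it.

\emph{Average.} Let the two stored pairs have defect at most $\eta$. By (R2), the computed $Z$ is within $O(\varepsilon)$ of a matrix with exactly orthonormal columns, which we now call $Z$, such that
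\[
\Omega=c_2P_1Z_1-c_1P_2Z_2\qquad\text{satisfies}\qquad\|\Omega\|=O(\varepsilon).
\]
Define $(P,Q)$ exactly by \eqref{eq:pair} with this $Z$, and put
\[
Y=(Y_1\oplus Y_2)Z,\qquad Y'=(Y_1'\oplus Y_2')Z,\qquad W=(W_1\oplus W_2)Z .
\]
Then $Y^TY=I$, and \eqref{eq:def2} holds with the same $\eta$, because the norm of a direct sum is the larger of the two norms. With $(S,v)$ given by \eqref{eq:rules}, we also have $(v^T\otimes I)W=Q$. Finally, $P_1Z_1=c_1P+c_2\Omega$ and $P_2Z_2=c_2P-c_1\Omega$, whence
\[
Y'+(S\otimes I)W=\begin{bmatrix}v_1\otimes P_1Z_1\\ v_2\otimes P_2Z_2\end{bmatrix}
=v\otimes P+\begin{bmatrix}c_2v_1\\-c_1v_2\end{bmatrix}\otimes\Omega .
\]
Subtracting the last term from $Y'$ shows that $(P,Q)$ has defect at most $\eta+\|\Omega\|$. The computed pair differs from $(P,Q)$ by $O(\varepsilon)$, so its defect is at most $\eta+O(\varepsilon)$.

By induction, if $N\varepsilon$ is below an absolute constant, the last pair of an admissible scheme of length at most $N$ has defect $O(N\varepsilon)$.

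It remains to convert a defect into an error. Let $g=f_\mu$ be the last function of the scheme, let $(S,v)$ be attached to it, and put $M=I+S\otimes B$ and $\Gamma=\Gamma(\mu)$. An orthogonal diagonalization of $S$ turns $M^{-1}$ into a direct sum of matrices $\Psi(t)$ with $t\in[0,1]$. It shows that
\[
\|M^{-1}\|\le h,\qquad\|M^{-1}(v\otimes I)\|\le\sqrt\Gamma,\qquad\|(v^T\otimes I)M^{-1}\|\le\sqrt\Gamma,
\]
and that $g(A)=B(v^T\otimes I)M^{-1}(v\otimes I)$. Let $(P,Q)$ have defect at most $\eta$, with $4h\eta\le1$. By \eqref{eq:def1} and \eqref{eq:def2},
\[
MY=v\otimes P+\Delta_1,\qquad Q=B(v^T\otimes I)Y+\Delta_2,\qquad\|\Delta_1\|\le2\eta,\quad\|\Delta_2\|\le\eta .
\]
For every unit vector $z$, the first relation gives $1=\|Yz\|\le\sqrt\Gamma\,\|Pz\|+\frac12$. Thus $P$ is nonsingular and $\|P^{-1}\|\le2\sqrt\Gamma$. Eliminating $Y$, we find
\[
QP^{-1}-g(A)=\bigl(B(v^T\otimes I)M^{-1}\Delta_1+\Delta_2\bigr)P^{-1},
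\]
and therefore
\begin{equation}\label{eq:conv}
\|QP^{-1}-g(A)\|\le\bigl(4\eta\sqrt\Gamma+\eta\bigr)\,2\sqrt\Gamma\le10\,\eta\,\Gamma .
\end{equation}

Consider now the final solve. Every $O(\varepsilon)$ perturbation of the last computed pair still has defect $\eta=O(N\varepsilon)$. By \eqref{eq:norm}, the condition $4h\eta\le1$ holds if $\delta(A)$ exceeds a suitable absolute multiple of $N\varepsilon$. The computed triangular factor is then nonsingular by (R2). By (R3), each row of the computed solution is a row of $QP^{-1}$ for one such perturbed pair. Applying \eqref{eq:conv} row by row, we arrive at a result that holds for every admissible scheme.

\begin{proposition}\label{pro:round}
There is an absolute constant $C_0$ with the following property. Let $g=f_\mu$ be produced by an admissible scheme of length at most $N$, where $N\ge1$. Let $A$ be real, with $1/4\le\|A\|\le1$ and $\delta(A)\ge C_0n^{5/2}Nu$. Then the evaluation of Section~\ref{sec:eval} does not break down, and its output satisfies
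\[
\|\widehat\Phi-g(A)\|_F\le C_0n^3Nu\,\Gamma(\mu).
\]
\end{proposition}

\subsection{The complete method}\label{sec:full}

Let $f$ be the logarithm, in which case $\alpha=0$, or the power $x^\alpha$ with $0<|\alpha|<1$. For a matrix $A$ of arbitrary norm the algorithm is the following.
\begin{enumerate}
\item Choose an integer $q$ such that $A_0=2^{-q}A$ satisfies $1/4\le\|A_0\|\le1$.
\item Evaluate the scheme of Section~\ref{sec:scheme} at $A_0$ as in Section~\ref{sec:eval}, obtaining $\widehat\Phi$.
\item Return $\widehat\Phi+(q\log2)I$ for the logarithm, and $2^{q\alpha}(I+\alpha\widehat\Phi)$ for the power.
\end{enumerate}
Step~1 is exact in binary arithmetic. It requires $\|A\|$ only to within a factor $\sqrt2$, which a bidiagonalization provides in $O(n^3)$ flops. Step~2 takes $O(Nn^3)$ flops. The two scalars in step~3 are counted among the stored coefficients.

Assume the hypotheses of Propositions~\ref{pro:trunc} and~\ref{pro:round} for $A_0$, noting that $\delta(A_0)=\delta(A)$. Writing $\Gamma_0$ for the value of $\Gamma(\mu_\alpha)$ at $A_0$, these propositions give
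\[
\|\widehat\Phi-\varphi_\alpha(A_0)\|\le2C_0n^3Nu\,\Gamma_0+u=O(n^3Nu)\,\Gamma_0 .
\]
Step~3 multiplies this error by $\chi$, where $\chi=1$ for the logarithm and $\chi=|\alpha|2^{q\alpha}$ for the power. By Proposition~\ref{pro:cond} and the scaling of $f$,
\[
\chi\Gamma_0\le n\chi\|L_{\varphi_\alpha}(A_0)\|=\frac{n\,\kappa_f(A)}{\|A_0\|}\le4n\,\kappa_f(A).
\]
Finally, \eqref{eq:norm} and Proposition~\ref{pro:round} give $\|\widehat\Phi\|_F=O(\sqrt n\,\Gamma_0)$, and for the logarithm $|q|\log2\le\|\log(A)\|+2\Gamma_0$. The rounding errors of step~3 are therefore $O(\sqrt n\,u)(\chi\Gamma_0+\|f(A)\|)$. This completes the proof of our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $f$ be the logarithm or $x^\alpha$ with $0<|\alpha|<1$, and let $u=2^{-\ell}$. Let $A\in\R^{n\times n}$ be a floating-point matrix and $m$ an integer such that
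\[
\log_2\frac{256}{\delta(A)}\le m\le\ell,\qquad\delta(A)\ge Cn^{5/2}Nu,
\]
where $N=O(m+\sqrt{\ell\log\ell}\,)$ is given by \eqref{eq:N}. In the standard model, with scalar coefficients stored to working precision, the algorithm above runs to completion in $O(Nn^3)$ flops and returns $\widehat F$ with
\[
\|\widehat F-f(A)\|\le Cn^4Nu\,\bigl(\kappa_f(A)+\|f(A)\|\bigr).
\]
For $m=\ell$ the first hypothesis follows from the second. In that case the parameters \eqref{eq:param} depend only on $u$, and $N=O(\log(1/u))$.
\end{theorem}

\section{Comparison with other methods}\label{sec5}

The comparisons in this section are exact arguments on explicit families of matrices. We report no numerical experiments.

\subsection{The Schur square root}

For an upper triangular matrix with unit diagonal, the method of Bj\"orck and Hammarling \cite{BH} computes the square root by
\begin{equation}\label{eq:bh}
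x_{ii}=1,\qquad x_{ij}=\frac12\Bigl(a_{ij}-\sum_{i<l<j}x_{il}x_{lj}\Bigr).
\end{equation}
We construct two matrices for which \eqref{eq:bh} gives the same result, in binary arithmetic with $\ell$ digits and rounding to nearest.

Fix $d\ge2$, and let $K\ge2$ be a power of two with $K^{2d}\le1/u$. Let $n=3(d+1)$, and denote the standard basis vectors, in order, by $\mathbf a_0,\dots,\mathbf a_d,\mathbf b_0,\dots,\mathbf b_d,\mathbf c_0,\dots,\mathbf c_d$. Let $J$ be the direct sum of three upper triangular nilpotent Jordan blocks of order $d+1$, and put
\[
T=I-\mathbf a_d\mathbf b_0^T+\mathbf b_d\mathbf c_0^T,\qquad
A_\theta=I+K\,TJT^{-1}+\theta\,\mathbf b_0\mathbf b_d^T,\qquad\theta\in\{0,\,4^{-d}uK^d\}.
\]
Here $T^{-1}=2I-T$, and $TJT^{-1}$ has entries $0$ and $\pm1$ and the same diagonal blocks as $J$. Both $A_\theta$ are thus upper triangular floating-point matrices. They have the same diagonal and first superdiagonal.

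In the middle diagonal block of $A_0^{1/2}$, the entries on the $j$th superdiagonal are
\[
\binom{1/2}{j}K^j=(-1)^{j-1}2\cdot4^{-j}\,\mathrm{Cat}_{j-1}K^j,
\]
where $\mathrm{Cat}$ denotes the Catalan numbers. The products in \eqref{eq:bh} for such an entry all have the same sign. Their partial sums are multiples of $4^{1-j}K^j$ by nonzero integers of modulus less than $4^d\le1/u$. This block is therefore computed exactly. The entry $\theta$ is used only once, when it is added to a floating-point number of modulus at least $4^{1-d}K^d\ge4\theta/u$. It is lost in the rounding, whatever the order of summation. Hence the two computed square roots are identical.

On the other hand, $T^{-1}A_\theta T=I+E$ with
\[
E=KJ+\theta(\mathbf a_d+\mathbf b_0)(\mathbf b_d+\mathbf c_0)^T .
\]
A path in the graph of $E$ uses at most one edge of weight $\theta$, and $\theta K^{2d}\le K^d$. All powers of the nilpotent matrix $E$ thus have norm $O(K^d)$, where from now on constants depend on $d$ and $f$. The same bound follows for $\Psi(t)$, and \eqref{eq:frechet} gives
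\[
\kappa_f(A_\theta)+\|f(A_\theta)\|=O(K^{2d+1}),\qquad1/\delta(A_\theta)=O(K^{d+1})=O(u^{-3/4}).
\]
In particular, Theorem~\ref{thm:main} applies to both matrices when $u$ is small. The only possible path from $\mathbf a_0$ to $\mathbf c_d$ has length $2d+1$ and weight $\theta K^{2d}$. Since $\mathbf a_0^TT=\mathbf a_0^T$ and $T^{-1}\mathbf c_d=\mathbf c_d$, we get
\[
\mathbf a_0^Tf(A_\theta)\mathbf c_d=\frac{f^{(2d+1)}(1)}{(2d+1)!}\,\theta K^{2d}.
\]
The two exact results therefore differ by at least a positive constant times $uK^{3d}$. Taking $K$ as large as allowed, we obtain the following conclusion.

\begin{proposition}\label{pro:schur}
Let $d\ge2$ and $u\le4^{-d}$, and let $f$ be as in Theorem~\ref{thm:main}. Consider a method whose output on the two matrices $A_\theta$ depends only on the square root computed by \eqref{eq:bh} and on the diagonal and first superdiagonal of the input. On one of these matrices its error is at least
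\[
c\,u^{-(d-1)/(2d)}\cdot u\bigl(\kappa_f(A_\theta)+\|f(A_\theta)\|\bigr),
\]
where $c>0$ depends only on $d$ and $f$. Such a method is not forward stable.
\end{proposition}

This covers the Schur method for the square root. It also covers the algorithms of \cite{AH,HL} whenever they take at least one square root of both matrices.

\subsection{Quadrature formulas and rational methods}

Let $n=2q$, and let $A$ be a real normal matrix with eigenvalues $\lambda_\nu=-1-(\nu-\mathrm i)/q$ and $\bar\lambda_\nu$, for $\nu=1,\dots,q$. Then $\|A\|\le\sqrt5$ and $1/(3q)\le\delta(A)\le1/q$. By Proposition~\ref{pro:cond},
\[
\|L_{\log}(A)\|\le\Gamma(\mu_0)=\max_\nu\int_0^\infty\frac{\mathrm d\tau}{|\lambda_\nu+\tau|^2}\le\pi q,
\]
so that $\kappa_{\log}(A)=O(n)$.

Suppose that a rational function $\varrho$ of degree $D$ satisfies $\|\varrho(A)-\log(A)\|\le1$. Consider the $q\times q$ Loewner matrix
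\[
\Lambda_{\nu\nu'}=\frac{2\mathrm i}q\,\frac{\varrho(\lambda_\nu)-\varrho(\bar\lambda_{\nu'})}{\lambda_\nu-\bar\lambda_{\nu'}}
=\frac{2\mathrm i\,\bigl(\varrho(\lambda_\nu)-\varrho(\bar\lambda_{\nu'})\bigr)}{\nu'-\nu+2\mathrm i}.
\]
Once the denominators of $\varrho$ are cleared, its divided difference is a polynomial of degree less than $D$ in each variable. Hence $\operatorname{rank}\Lambda\le D$. Since $\arg\lambda_\nu\ge3\pi/4$, we have $\operatorname{Im}\Lambda_{\nu\nu}\ge3\pi/2-2>2$. We also have $|\varrho(\lambda_\nu)-\varrho(\bar\lambda_{\nu'})|\le10$, which gives
\[
\|\Lambda\|_F^2\le100\,q\sum_{j\in\mathbb Z}\frac4{j^2+4}\le800\,q .
\]
It follows that $D\ge|\operatorname{tr}\Lambda|^2/\|\Lambda\|_F^2\ge q/200$.

A quadrature formula with $D$ nodes has degree at most $D$. A function obtained from $1$ and $x$ by linear combinations and $j$ products or quotients has degree at most $2^j$. To see this, write all the functions obtained so far over a common denominator; one more product or quotient at most doubles the degrees. We have thus proved a lower bound for both classes of methods.

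\begin{proposition}\label{pro:lower}
For every even $n$ there is a real normal matrix $A$ of order $n$, with $1/\delta(A)=\Theta(n)$ and $\kappa_{\log}(A)=O(n)$, that has the following property. To approximate $\log(A)$ with error at most $1$, a quadrature formula needs at least $n/400$ nodes, and any method that evaluates a rational function by linear combinations, products and solves needs at least $\log_2(n/400)$ products and solves. This holds even if the coefficients are chosen with full knowledge of $A$.
\end{proposition}

Take $n$ of order $u^{-1/6}$, with $u$ small and $q$ a power of two, and let $A$ be block diagonal with $2\times2$ blocks, so that it is stored exactly. Theorem~\ref{thm:main} then applies and guarantees an error less than $1$ after $O(\log(1/u))$ steps. To match this, a quadrature formula needs a number of resolvents of order at least $u^{-1/6}$, and every method of the second class needs a number of products and solves of order at least $\log(1/u)$.

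\section{Conclusions}\label{sec6}

When inverse scaling and squaring is written with means and evaluated by orthogonal transformations, it becomes forward stable at a cost of $O(n^3\log(1/u))$ flops. This holds for the logarithm and the powers with $|\alpha|<1$ of every real matrix whose relative distance from ill-posedness exceeds a multiple of $n^{5/2}u\log(1/u)$. The numbers of square roots, Newton steps and Gauss nodes can all be chosen from the precision alone.

The result is a normwise forward error bound. We do not claim backward stability, or the same bound for complex matrices. We have not tried to optimize the powers of $n$ or the constants in \eqref{eq:param}, and the practical efficiency of the method remains to be tested.

\end{document}
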